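\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf An elementary count of Nash equilibria in scalar
two-player discrete-time linear quadratic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Even scalar linear quadratic (LQ) games can have several Nash equilibria.
Salizzoni, Ouhamma and Kamgarpour proved that a scalar two-player
discrete-time infinite-horizon LQ game with positive cost weights has
between one and three linear feedback Nash equilibria. They also showed that
there are at most two if the discriminant of an explicit quintic is zero,
and exactly one if it is negative. Their quintic comes from a Gr\"obner
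basis found by computer. We give a short, self-contained proof of all these
statements. The optimality conditions of the two players express $1/c+c$ and
$1/c-c$, where $c$ is the closed-loop coefficient, in terms of a single
gain. The quintic equation is then the identity $(1/c+c)^2-(1/c-c)^2=4$.
This step is reversible, so the same sign changes of the quintic give both
existence and the upper bounds. Exact examples show that each bound is
attained.
\end{abstract}

\section{INTRODUCTION}

Dynamic games describe several decision makers who steer one system toward
different goals. Linear quadratic (LQ) games are the basic model of this
kind \cite{BO}. Unlike the single-agent LQ problem, an infinite-horizon LQ
game may have several linear feedback solutions, even when the state is
scalar. It is therefore natural to ask how many there are and how to find
them.

For scalar differential games, these questions have been treated
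geometrically by Engwerda \cite{Eng} and with algebraic geometry by Possieri
and Sassano \cite{PS}.

In discrete time, Nortmann et al.\ study the scalar case graphically, for
two players in \cite{NMSM} and for $N$ players in \cite{NSM}, where they
bound the number of equilibria by $2^N-1$. Cavalagli, Bemporad and Zanon
\cite{CBZ2,CBZN} treat discounted costs. In \cite{NSM,CBZN}, each gain is
written as a two-valued function of the closed-loop coefficient, which leads
to $2^N$ equations with square roots.\footnote{Our description of
\cite{NMSM,NSM,CBZ2} relies mainly on the accounts in \cite{SOK,CBZN}.}

The closest work is that of Salizzoni, Ouhamma and Kamgarpour \cite{SOK}.
For two players with positive cost weights, they prove that an equilibrium
exists, and they bound the number of equilibria through a quintic $g$ and
its discriminant. Their proof uses the gradient dominance theorem of
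\cite{Fazel}, a ten-element Gr\"obner basis computed with Macaulay2,
estimates on best responses obtained from the Riccati equation, and a
fixed-point argument. It ends with a short count of the real roots of $g$.

\textbf{Contribution:} We prove the main theorem of \cite{SOK} in full,
under the same hypotheses. We keep the final root count of \cite{SOK} and
dispense with the other four ingredients.
\begin{itemize}
\item We derive $g$ by hand as a difference of two squares, with no square
roots and no branches to distinguish.
\item For a state coefficient $a>0$, we show that the equilibria are in
bijection with the roots of $g$ in $(0,a)$. In \cite{SOK}, equilibria are
shown to give roots, but not conversely. With the converse, existence
follows from $g(0)>0>g(a)$.
\item We give exact examples with one, two and three equilibria.
\end{itemize}

\section{PROBLEM STATEMENT}

\textbf{Notations.} The index $i\in\{1,2\}$ refers to a player, and $j$ to
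the opponent. The sign of a real number is $-1$, $0$ or $1$.

\textbf{Setting.} The state obeys
\[
x_{t+1}=ax_t+b_1u_{1,t}+b_2u_{2,t},\qquad x_0\neq0,
\]
with real coefficients and $b_1,b_2\ne0$. Player $i$ chooses a gain
$k_i\in\R$, applies $u_{i,t}=-k_ix_t$, and pays
\[
J_i(k_1,k_2)=\sum_{t=0}^\infty\left(q_ix_t^2+r_iu_{i,t}^2\right),
\qquad q_i,r_i>0 .
\]

\begin{definition}
A Nash equilibrium is a pair $(k_1,k_2)\in\R^2$ in which each $k_i$
minimizes $J_i$ over $\R$ for the given $k_j$.
\end{definition}

We adopt the normalization of \cite{SOK}. Remark~\ref{rem:norm} explains why
it loses nothing.

\begin{assumption}\label{ass}
We have $b_1=b_2=1$ and $a>0$.
\end{assumption}

Put $\sigma_i=q_i/r_i>0$, and let
\[
c=a-k_1-k_2
\]
be the closed-loop coefficient. Since $x_t=c^tx_0$,
\begin{equation}\label{eq:cost}
J_i=r_ix_0^2\,\frac{\sigma_i+k_i^2}{1-c^2}\qquad\text{if } |c|<1,
\end{equation}
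and $J_i=+\infty$ otherwise.

\section{COMPUTING THE NASH EQUILIBRIA}

We first write down the optimality conditions and then eliminate $c$ from
them.

\subsection{A system for the Nash equilibria}

Define
\[
\varphi_i=k_i(1-c^2)-c\,(\sigma_i+k_i^2).
\]
The equations $\varphi_i=0$ are the usual first-order conditions, used also
in \cite{SOK,CBZN}. A single differentiation shows that they are sufficient.

\begin{lemma}\label{lem:foc}
The Nash equilibria are exactly the solutions of
\begin{equation}\label{eq:P}
\varphi_1=\varphi_2=0,\qquad |c|<1. \tag{P}
\end{equation}
At every equilibrium, $k_1$, $k_2$ and $c$ lie in $(0,a)$.
\end{lemma}

\begin{proof}
Fix $k_j$. The cost $J_i$ is finite precisely on the nonempty open interval
of gains $k_i$ with $|c|<1$. On this interval, \eqref{eq:cost} and
$\partial c/\partial k_i=-1$ give
\[
\frac{\partial J_i}{\partial k_i}=\frac{2r_ix_0^2\,\varphi_i}{(1-c^2)^2},
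\quad
\frac{\partial\varphi_i}{\partial k_i}=1-c^2+\sigma_i+k_i^2>0 .
\]
Thus a minimizer of $J_i$ is a zero of $\varphi_i$. Conversely, $J_i$
decreases to the left of a zero of $\varphi_i$ and increases to its right,
so such a zero is a minimizer. This proves the first claim.

Under \eqref{eq:P}, the equality $k_i(1-c^2)=c(\sigma_i+k_i^2)$ shows that
$k_1$, $k_2$ and $c$ have the same sign. Their sum is $a>0$, so all three
lie in $(0,a)$.
\end{proof}

\subsection{A single equation using a difference of squares}

Let $\delta=1+\sigma_2-\sigma_1$. The quintic of \cite[Eq.~(G)]{SOK}, with
$q_i=\sigma_ir_i$ substituted, is $g=\frac12r_1^2r_2^2\,G$, where
\begin{align}
G(k)={}&2ak^5+(2\delta-5a^2)k^4+4a(a^2-\delta)k^3\nonumber\\
&+\left(2a^2\delta-a^4+\sigma_2^2-(1+\sigma_1)^2\right)k^2\nonumber\\
&-2a\sigma_2^2k+a^2\sigma_2^2. \tag{G}\label{eq:G}
\end{align}
Write $m=a-k$. Using $k^2m^2=k^4-2ak^3+a^2k^2$ and $k^2-m^2=2ak-a^2$, we can
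regroup \eqref{eq:G} as
\begin{align}
G(k)={}&k^2m^2(k^2-m^2+2\delta)\nonumber\\
&+\sigma_2^2m^2-(1+\sigma_1)^2k^2. \label{eq:short}
\end{align}
For $0<k<a$, introduce the positive numbers
\[
U=k+\frac{\sigma_2}{k},\qquad V=m+\frac{1+\sigma_1}{m}.
\]
Since $2\delta=2\sigma_2+4-2(1+\sigma_1)$, formula \eqref{eq:short} reads
\begin{equation}\label{eq:squares}
G(k)=k^2m^2\left(U^2+4-V^2\right).
\end{equation}

\begin{lemma}\label{lem:bij}
The map $(k_1,k_2)\mapsto k_2$ is a bijection from the set of Nash
equilibria onto the set of roots of $g$ in $(0,a)$.
\end{lemma}

\begin{proof}
Consider any pair with $k_2=k\in(0,a)$ and $c\neq0$. Substituting $k_1=m-c$,
the terms in $c^3$ cancel from $\varphi_1$, and
\begin{align*}
\varphi_1&=m(1+c^2)-c\,(m^2+1+\sigma_1)\\
&=mc\,(1/c+c-V),\\
\varphi_2&=kc\,(1/c-c-U).
\end{align*}
For such a pair, $\varphi_1=\varphi_2=0$ is therefore equivalent to
\begin{equation}\label{eq:key}
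V=\frac1c+c,\qquad U=\frac1c-c .
\end{equation}

By Lemma~\ref{lem:foc}, every equilibrium is such a pair and satisfies
\eqref{eq:key}. Hence $V^2-U^2=4$, and $g(k)=0$ by \eqref{eq:squares}.
Moreover, $k$ determines $c=(V-U)/2$ and thus $k_1=m-c$, so the map is
injective.

Conversely, let $k\in(0,a)$ be a root of $g$, so that $V^2-U^2=4$. Set
$c=2/(V+U)>0$. Then $c=(V-U)/2$ and $1/c=(V+U)/2$, which gives
\eqref{eq:key}. Also $c<1$, because $1/c-c=U>0$. The pair $(m-c,k)$ has
closed-loop coefficient $c$, so it solves \eqref{eq:P} and is an
equilibrium.
\end{proof}

\begin{remark}
The proof gives the inverse map explicitly. A root $k_2\in(0,a)$ corresponds
to the equilibrium with
\begin{equation}\label{eq:k1}
k_1=\frac12\left(a+\frac{\sigma_2}{k_2}-\frac{1+\sigma_1}{a-k_2}\right),
\end{equation}
and no further test of stability or optimality is needed.
\end{remark}

\section{CHARACTERIZING THE NUMBER OF NASH EQUILIBRIA}

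\subsection{Main result}

Let $z_1,\dots,z_5$ be the complex roots of $g$, listed with multiplicity.
The discriminant of $g$ is
\begin{equation}\label{eq:disc}
\Delta_g=(ar_1^2r_2^2)^8\prod_{1\le\mu<\nu\le5}(z_\mu-z_\nu)^2 .
\end{equation}
This is the standard product form of the discriminant, which \cite{SOK}
writes as a normalized Sylvester determinant. The following is the main
theorem of that paper.

\begin{theorem}\label{thm:main}
Consider the scalar two-player game with $q_i,r_i>0$, normalized as in
Assumption~\ref{ass}. The number $n$ of its linear feedback Nash equilibria
satisfies:
\begin{enumerate}
\item $n\ge1$;
\item $n\le3$;
\item $n\le2$ if $\Delta_g=0$;
\item $n=1$ if $\Delta_g<0$.
\end{enumerate}
\end{theorem}

Before the proof, we relate the argument to earlier work. The use of $c$ as
a variable comes from \cite{NSM}; see also \cite[Sec.~III]{CBZN}. In our
notation, those papers solve $k_i+\sigma_i/k_i=1/c-c$ for the gain of every
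player, which gives four branches when there are two players. The first
equation in \eqref{eq:key} is also known: it is the scalar case of the
classical equation for the optimal closed-loop poles of a discrete-time
regulator \cite{KS}. Our simplification is to use one form for player~1 and
the other for player~2. Then $U$ and $V$ both depend on $k_2$ alone, and $c$
drops out at once.

In the proof below, the idea of discarding two roots outside $(0,a)$ and
then using the discriminant is that of \cite{SOK}.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The quintic $G$ has leading coefficient $2a>0$, and \eqref{eq:short} gives
\[
G(0)=a^2\sigma_2^2>0,\qquad G(a)=-a^2(1+\sigma_1)^2<0 .
\]
By the intermediate value theorem, $g$ has a root in each of $(-\infty,0)$,
$(0,a)$ and $(a,\infty)$. If $\rho$ is the number of distinct real roots of
$g$, Lemma~\ref{lem:bij} therefore yields
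\[
1\le n\le\rho-2 .
\]

\underline{Statements 1) and 2):} These follow, since $\rho\le5$.

\underline{Statement 3):} If $\Delta_g=0$, two roots coincide by
\eqref{eq:disc}. Hence $\rho\le4$ and $n\le2$.

\underline{Statement 4):} If $\Delta_g<0$, some root is non-real by
\eqref{eq:disc}, and its conjugate is a second non-real root. Hence
$\rho\le3$ and $n=1$.
\end{proof}

\begin{remark}\label{rem:norm}
Assumption~\ref{ass} is only a normalization. For general $b_i\neq0$,
replace $k_i$ by $b_ik_i$ and $r_i$ by $r_i/b_i^2$ before forming $g$. For
$a<0$, changing the signs of $a$, $k_1$ and $k_2$ preserves both costs.
Changing the sign of $a$ also turns $g(k)$ into $g(-k)$, so $n$ and
$\Delta_g$ are both unchanged. For $a=0$, the proof of Lemma~\ref{lem:foc}
still shows that \eqref{eq:P} describes the equilibria and forces
$k_1,k_2,c$ to share a sign. Their sum is zero, so the only equilibrium is
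$(0,0)$.
\end{remark}

\section{NUMERICAL EXAMPLES}

The following games attain the bounds of Theorem~\ref{thm:main}. Each
factorization is exact and can be checked against \eqref{eq:G}.

\textbf{One equilibrium.} For $a=1$ and $\sigma_1=\sigma_2=1$,
\[
G(k)=(k^2+1)(2k^3-3k^2-2k+1).
\]
The cubic has one root in each of $(-1,0)$, $(0,1)$ and $(1,2)$. Thus
$\Delta_g<0$ and $n=1$.

\textbf{Two equilibria.} For $a=16/7$, $\sigma_1=1/2$ and $\sigma_2=27/98$,
\[
G(y/7)=\frac{4}{7^6}(y-9)^2(8y^3-157y^2+14y+144).
\]
Thus $\Delta_g=0$. By \eqref{eq:k1}, the double root gives the equilibrium
$(1/2,9/7)$. The cubic changes sign between $y=1$ and $y=2$, which gives a
second one. Hence $n=2$.

\textbf{Three equilibria.} For $a=3$ and $\sigma_1=\sigma_2=1$,
\[
G(k)=(3k^2-8k+3)(2k^3-9k^2+6k+3).
\]
The quadratic has a root in each of $(0,1)$ and $(2,3)$, and the cubic has
one in $(1,2)$. Hence $n=3$.

\section{CONCLUSION}

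We gave an elementary proof of the theorem of Salizzoni, Ouhamma and
Kamgarpour on linear feedback Nash equilibria of scalar two-player
discrete-time infinite-horizon LQ games with positive weights. Their quintic
expresses the identity $(1/c+c)^2-(1/c-c)^2=4$, and for $a>0$ its roots in
$(0,a)$ correspond one-to-one to the equilibria. Existence, the bound of
three and both discriminant criteria then follow from its signs at
$-\infty$, $0$, $a$ and $+\infty$. The elimination is specific to two
players, since it needs $k_1+c$ to be determined by a single gain.

\end{document}
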